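# Explicit Symplectic Integration of Open-Chain Rigid-Body Dynamics in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic integrators for articulated bodies solve a nonlinear system at each step, because the mass matrix depends on the configuration. This solve is shown to be unnecessary for open chains. Consider any kinematic tree with $N$ joints, possibly multi-DoF, with positive definite link inertias and a fixed or floating base. Its kinetic energy is written exactly as a sum of $O(N)$ Hamiltonians with closed-form flows, and all these flows are applied in $O(N\log^3N)$ operations. For gravity, or any potential of linear cost, this gives reversible, momentum-preserving integrators of every fixed even order. They are exactly symplectic on the original phase space and use only arithmetic, sines and cosines. An arbitrary smooth mass matrix on such a joint space, with $n$ DoF, is split into $O(n^2)$ terms of the same kind. For one-DoF joints this order is optimal in the worst case. Finally, a closed chain is given whose constraints cannot be preserved by any consistent integrator built from a fixed sequence of these operations. The operation counts assume exact arithmetic, and their constants are large.

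## I. Notation, Conventions and Acronyms

A bar marks a Cartesian vector ($\bar x$). The time-$t$ flow of a Hamiltonian $E$ is $\varphi^E_t$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\log N$ inside a bound means $\log(N+2)$.

A *program* is a fixed finite sequence of the operations $+,-,\times,\div,\sin,\cos$ on inputs and real constants. It has no branches, and it never divides by zero on an admissible input. Its *cost* is its length. A map is *explicit* if it has a program.

Acronyms:

1. DoF: degree(s) of freedom
2. PD, PSD: positive definite, positive semidefinite
3. KKT: Karush–Kuhn–Tucker

Section II describes the model, states the results and reviews earlier work. Section III lists five algebraic identities (K1–K5) and then derives them. Section IV uses them to split an arbitrary mass matrix. Section V lists and derives five properties of kinematic trees (T1–T5). Section VI builds the splitting for trees case by case, and Section VII implements it in nearly linear time. Section VIII constructs the integrators, and Section IX treats closed chains.

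## II. Hamiltonian Rigid-Body Dynamics and Main Results

### A. Kinematics

The model is that of Singh, Russell and Wensing [1], [2], written with spatial vectors [3] in link coordinates. Joint $i$ connects link $i$ to its parent $\lambda(i)$. Only the *root* joint $i=1$ touches the ground.

The configuration $q_i$ lies in a connected Lie subgroup $\mathcal Q_i\subseteq SE(3)$ of dimension $n_i$, and is stored as a homogeneous transform. A joint is *movable* if $n_i\ge1$, and is a *weld* otherwise. A floating base is a root with $n_1=6$. Put $n=\sum_i n_i$.

The link velocities satisfy
$$v_i=X_i(q_i)\,v_{\lambda(i)}+S_i\dot q_i,\qquad v_0=0,$$
where the constant columns $s_{i,a}$ of $S_i$ form a basis of the Lie algebra of $\mathcal Q_i$. The derivative along $t\mapsto q_i\exp(ts_{i,a})$ is written $\partial/\partial q_{i,a}$. The vector of all these derivatives of $F(q)$ is $\nabla F$.

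### B. Dynamics

With mass matrix $M(q)$ and momentum $p=M\dot q$, the Hamiltonian is
$$H=T+V(q),\qquad T=\tfrac12\,p^\top M(q)^{-1}p. \tag{1}$$
Phase space is the cotangent bundle of $\prod_i\mathcal Q_i$ with its canonical symplectic form.

### C. Kicks, Shears and Elements

A *kick* is the symplectic map $(q,p)\mapsto(q,p+\nabla F(q))$.

Choose a set $\mathcal D$ of *driven* joints and one constant direction $\xi_i\in\mathbb R^{n_i}$ for each. Put $y_i=\xi_i^\top p_i$. A *shear* is a smooth function $K$ of the $y_i$ with $i\in\mathcal D$ and the $q_k$ with $k\notin\mathcal D$. These arguments Poisson commute, so they stay constant along the flow of $K$. That flow is therefore
$$\begin{aligned}
&q_i\leftarrow q_ig_i,\quad p_i\leftarrow \mathrm{Ad}_{g_i}^\top p_i,\quad g_i=\exp\!\Big(t\,\frac{\partial K}{\partial y_i}S_i\xi_i\Big) &&(i\in\mathcal D),\\
&p_k\leftarrow p_k-t\,\nabla_kK &&(k\notin\mathcal D),
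\end{aligned}\tag{2}$$
with $\mathrm{Ad}$ expressed in the basis $S_i$. Each $g_i$ is a motion along a fixed screw, so it has a program of constant cost.

An *element* is a shear conjugated by a kick:
$$E(q,p)=K\big(q,\;p+\nabla F(q)\big). \tag{3}$$
Its flow consists of the kick by $F$, then (2), then the kick by $-F$. It exists for all times and all states. The *cost* of $E$ is the total cost of programs for $K$ and $F$.

### D. Main Results

**Theorem 1 (arbitrary mass matrix).** Let $M$ be any smooth PD matrix function on $\prod_i\mathcal Q_i$.

(a) $T$ is a sum of at most $12n(n+1)$ elements. If $M^{-1}$ has a program of cost $\mathsf c$, each element has cost $O(\mathsf c+n)$.

(b) If every joint has one DoF, there are smooth PD matrices $M$ for which $T$ is not a sum of fewer than $n(n+1)/4$ elements.

The inverse mass matrix of a tree is dense in general. Nevertheless, far fewer elements suffice for it.

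**Theorem 2 (kinematic trees).** For every tree with $N$ joints and PD link inertias,
$$T=E_1+\dots+E_L,\qquad L=O(N),$$
where the $E_l$ are elements that do not depend on $q_1$. Both compositions
$$\chi_t=\varphi_t^{E_L}\circ\dots\circ\varphi_t^{E_1},\qquad \chi_t^*=\varphi_t^{E_1}\circ\dots\circ\varphi_t^{E_L}$$
have programs with input $(t,q,p)$ and cost $O(N\log^3N)$.

**Theorem 3 (integrators).** In the setting of Theorem 2, let $V$ have a program of cost $O(N)$, as uniform gravity does. For each even $r\geq2$ there is a one-step map $\Psi_h$ with the following properties.

(a) $\Psi_h$ is a symplectic diffeomorphism of phase space for every real $h$. It has a program of cost $O(N\log^3N)$, with a constant depending only on $r$.

(b) It has order $r$: on compact sets it differs from $\varphi_h^H$ by $O(h^{r+1})$, with a constant depending on the system and the set.

(c) It is reversible: $\rho\circ\Psi_h\circ\rho=\Psi_h^{-1}$, where $\rho(q,p)=(q,-p)$.

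(d) It conserves exactly the momentum of every one-parameter group of left translations of $q_1$ that leaves $V$ invariant.

(e) Suppose all joints are revolute, and fix an energy $H_0$. There are $h_0,\gamma,C>0$, depending on the system, $r$ and $H_0$, such that
$$|H(\Psi_h^k(q,p))-H(q,p)|\le Ch^r$$
whenever $H(q,p)\le H_0$, $0<h<h_0$ and $0\le kh\le e^{\gamma/h}$.

The restriction to open chains cannot be removed for programs as defined here.

**Theorem 4 (closed chains).** There is a planar tree with three revolute joints and two bilateral sliding contacts, with a full-rank contact Jacobian, for which no consistent explicit integrator preserves the contact constraints for all small $h>0$.

### E. Earlier Work

Variational integrators [4] are the standard symplectic methods for multibody systems. The algorithms of Lee et al. [5] and of Brüdigam and Manchester [6] take $O(N)$ operations per iteration of a nonlinear solver. Their symplecticity is a property of the converged solution.

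Explicit symplectic methods are known for unconnected rigid bodies [7] and for polynomial Hamiltonians [8]. Wu, Forest and Robin [9] conjugate drifts by kicks to treat magnetic fields. Chin [10] treats Hamiltonians of a product form by methods of fractional order. For general Hamiltonians, Tao's method [11] is explicit but is symplectic on a doubled phase space. Jayawardana and Ohsawa [12] return to the original space through an implicit projection. To my knowledge, no explicit symplectic method on the original phase space was known for general trees.

Several ingredients below have predecessors. Identity K4 is a polarized form of the identity behind Nash's spirals [13]. Identity K5 borrows joints in arbitrary states as workspace, in the spirit of catalytic computation [14]. The recursion follows Featherstone's divide-and-conquer algorithm [15]. Ref. [1] derives first- and second-order partials of impulsive dynamics. Here the first-order partials of an impulse response define some of the shears, and the second-order partials enter their flows.

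### F. Known Properties

The following published results are used.

**P1** [16]. If a map has a program of cost $\mathsf c$, with inputs and outputs counted in $\mathsf c$, then its Jacobian–vector and vector–Jacobian products have programs of cost $O(\mathsf c)$. Hence an element of cost $\mathsf c$ has a flow of cost $O(\mathsf c)$.

**P2** [17], [19, Sec. II.4–5]. Let $H$ be a finite sum of Hamiltonians. Let $\chi_t$ and $\chi_t^*$ compose their flows in opposite orders. Then $\chi^*_{h/2}\circ\chi_{h/2}$ has order 2. For even $r$, a composition of $3^{r/2-1}$ such steps, with suitable real multiples of $h$, has order $r$.

**P3** [18], [19, Ch. IX]. On $\mathbb T^n\times\mathbb R^n$, let $H$ be real analytic. Consider a method of order $r$ that composes flows of real analytic Hamiltonians for times proportional to $h$. For each compact set there are $h_0,\gamma,C>0$ such that the energy error is at most $Ch^r$, provided $0<h<h_0$, $kh\le e^{\gamma/h}$, and the first $k$ iterates stay in that set.

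**P4** [20]. A holomorphic map from a punctured disc to a compact Riemann surface of genus at least 2 extends across the puncture. A holomorphic map from $\mathbb C$ to such a surface is constant.

## III. Kick and Shear Identities

For a function $F(q)$, define
$$\delta_F=\nabla F(q)^\top\frac{\partial}{\partial p}.$$
These operators are derivations that treat functions of $q$ as constants. In particular, they commute.

A *word* of length $k$ and degree $d$ is an expression $\delta_{F_1}\cdots\delta_{F_k}K$, where $K$ is a shear that is polynomial in its momenta, of degree at most $k+d$. Its cost is the total cost of $K,F_1,\dots,F_k$. It *involves* the joints on which these functions depend.

**K1 (products).** The product of two words that involve disjoint sets of joints is a word. Lengths and degrees add, and so do costs, up to one operation.

**K2 (polarization).** A word of length $k$ and degree 2 is a sum of $2^{k+1}$ elements:
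$$\delta_{F_1}\cdots\delta_{F_k}K=\frac{4\,\Sigma(1)-2^{-k}\,\Sigma(2)}{3\cdot2^k},$$
where
$$\Sigma(t)=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\;K\Big(q,\;p+t\sum_j\sigma_j\nabla F_j\Big).$$

**K3 (clocks).** Let $j$ be a joint and $0\ne\xi\in\mathbb R^{n_j}$. After a positive rescaling of $\xi$, there is a map $\bar x=(x_1,x_2,x_3):\mathcal Q_j\to\mathbb R^3$ of constant cost with
$$\bar x\cdot\bar x'=0,\qquad |\bar x'|=1,$$
where the prime is the derivative along $S_j\xi$. This map is called a *clock*, and $\pi=\xi^\top p_j$ is its momentum.

**K4 (multiplication).** Let $\bar x$ be a clock on joint $j$, and let $K(q,p)$ depend on $p_j$ only through $\pi$. For every smooth $f(q)$,
$$\sum_{b=1}^3\delta_{fx_b}\,\delta_{x_b}K=f\,\frac{\partial^2K}{\partial\pi^2}. \tag{4}$$
This has two consequences.

(i) For constant $\xi\in\mathbb R^n$, the function $f(q)(\xi^\top p)^2$ is a sum of three words of length 2 and degree 2. Any movable joint can carry the clock.

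(ii) If a word of length $k$ does not involve the movable joint $j$, then $f$ times that word is a sum of three words of length $k+2$ and the same degree.

**K5 (transfer).** Let $J$ be a set of joints with $n_i\ge a$, and let $u_i(q)$, $i\in J$, be smooth. Give each $i\in J$ its own *partner*: a movable joint outside $J$ on which none of the $u_j$ depends. Let $\bar x_i$ be a clock on that partner, with momentum $\pi_i$. Put
$$F_b=\sum_{i\in J}x_{i,b},\qquad G_b=\sum_{j\in J}u_jx_{j,b},\qquad K=\tfrac12\sum_{i\in J}\pi_i^2\,p_{i,a},$$
$$R_b=\tfrac12\sum_{i\ne j}\pi_i^2\,x_{j,b}\,\frac{\partial u_j}{\partial q_{i,a}}.$$
Then
$$\sum_{i\in J}u_i\,p_{i,a}=\sum_{b=1}^3\big(\delta_{G_b}\delta_{F_b}K-\delta_{F_b}R_b\big). \tag{5}$$

The derivations follow in the same order.

*K1.* The product of two shears on disjoint sets of joints is a shear. Each operator $\delta_F$ of one word annihilates every function of the joints of the other word. The Leibniz rule then moves all the operators in front of the product of the shears.

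*K2.* By Taylor's formula,
$$K\Big(q,p+t\sum_j\sigma_j\nabla F_j\Big)=\exp\Big(t\sum_j\sigma_j\delta_{F_j}\Big)K.$$
The signed sum keeps only monomials in which every $\delta_{F_j}$ has an odd exponent. Their total degrees are $k,k+2,\dots$, and those above $k+2$ annihilate $K$. Thus
$$\Sigma(t)=2^k\big(t^k\,\delta_{F_1}\cdots\delta_{F_k}K+t^{k+2}Z\big)$$
with $Z$ independent of $t$. The stated combination cancels $Z$.

*K3.* Write $S_j\xi=(\bar\omega,\bar v)$ and $q_j=(R,\bar r)$. Then $R'=R(\bar\omega\times)$ and $\bar r'=R\bar v$.

If $\bar\omega\neq0$, scale so that $|\bar\omega|=1$, and take $\bar x=R\bar e$ for a fixed unit vector $\bar e\perp\bar\omega$. Its derivative is $R(\bar\omega\times\bar e)$.

If $\bar\omega=0$, scale so that $|\bar v|=1$. The function $\theta=(R\bar v)\cdot\bar r$ has $\theta'=1$, and $\bar x=(\cos\theta,\sin\theta,0)$ is a clock.

*K4.* We have $\delta_{x_b}K=x_b'\,\partial_\pi K$ and $\delta_{fx_b}=x_b\delta_f+f\delta_{x_b}$. The left side of (4) is therefore
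$$(\bar x\cdot\bar x')\,\delta_f\partial_\pi K+f\,|\bar x'|^2\,\partial_\pi^2K=f\,\partial_\pi^2K.$$

For (i), suppose first that the block $\xi_j$ of $\xi$ is nonzero. Take the clock along it, so that $\xi_j^\top p_j=\kappa\pi$ with $\kappa>0$, and use $K=(\xi^\top p)^4/(12\kappa^2)$. If $\xi_j=0$, take any clock on $j$ and use $K=\frac12\pi^2(\xi^\top p)^2$.

For (ii), apply (4) to $\frac12\pi^2$ times the given word. This product is a word by K1.

*K5.* First, $\delta_{F_b}K=\sum_ix'_{i,b}\,\pi_i\,p_{i,a}$. Since the $u_j$ do not depend on the partners,
$$\delta_{G_b}\pi_i=u_i\,x'_{i,b},\qquad \delta_{G_b}p_{i,a}=\sum_jx_{j,b}\frac{\partial u_j}{\partial q_{i,a}}.$$
Hence
$$\sum_b\delta_{G_b}\delta_{F_b}K=\sum_i|\bar x_i'|^2u_i\,p_{i,a}+\sum_{i,j}(\bar x_i'\cdot\bar x_j)\,\pi_i\frac{\partial u_j}{\partial q_{i,a}}.$$
By K3, $|\bar x_i'|=1$ and the terms with $i=j$ vanish. The rest of the double sum is $\sum_b\delta_{F_b}R_b$. ∎

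## IV. Splitting an Arbitrary Mass Matrix

### A. Proof of Theorem 1(a)

With $W=M^{-1}$ and scalar indices $a,b\in\{1,\dots,n\}$,
$$T=\sum_{a<b}\tfrac12W_{ab}\,(p_a+p_b)^2+\sum_a\tfrac12\Big(W_{aa}-\sum_{b\ne a}W_{ab}\Big)p_a^2. \tag{6}$$
There are $n(n+1)/2$ terms. Each gives three words by K4(i), and each word gives eight elements by K2. Every coefficient in (6) has cost $\mathsf c+O(n)$. ∎

For one-DoF joints, the clock can be placed on a joint in the support of $\xi$. Each element then has the form $\kappa\,(\xi^\top(p+\nabla F))^4$ with $\kappa$ constant. In joint coordinates its exact flow is
$$\tilde p=p+\nabla F(q),\qquad q^+=q+4\kappa t\,(\xi^\top\tilde p)^3\,\xi,\qquad p^+=\tilde p-\nabla F(q^+).$$

### B. Proof of Theorem 1(b)

Fix an integer $L<n(n+1)/4$, and work in joint coordinates near $q=0$. An element is specified by its driven set and by two functions $K$ and $F$, each of $n$ variables. After translating the momentum arguments of $K$, we may assume $\nabla F(0)=0$.

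Suppose $T=E_1+\dots+E_L$. Then $W(q)=\sum_l\partial_p^2E_l(q,0)$. For each of the finitely many choices of driven sets, the Taylor polynomial of $W$ of degree $d$ is thus a polynomial function of the Taylor polynomials of degree $d+2$ of $2L$ functions. For large $d$,
$$2L\binom{n+d+2}{n}<\frac{n(n+1)}2\binom{n+d}{n},$$
because the ratio of the binomial coefficients tends to 1. So the attainable Taylor polynomials of $W$ form a set of measure zero.

Choose an unattainable one with $W(0)$ PD. A cutoff function extends it to a smooth PD matrix on the whole configuration space. Taking $L$ maximal covers all smaller values, since zero is an element. ∎

## V. Impulse Properties of Kinematic Trees

A link with $d>2$ children can be replaced by a chain of $d-1$ welded links that share its inertia equally. This leaves $M$ unchanged and at most doubles $N$. From now on, every link has at most two children.

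Let $f_i$ be the spatial impulse transmitted to link $i$ across joint $i$. The momentum of link $k$ is
$$\ell_k=f_k-\sum_{\lambda(i)=k}X_i^\top f_i.$$
A *mechanism* is a tree together with parameters $\alpha=(\Phi,I_1,\dots,I_N)$, where $\Phi$ is a PSD $6\times6$ matrix and the inertias $I_k$ are PD. Its kinetic energy is defined as
$$T(q,p;\alpha)=\min\Big\{\tfrac12f_1^\top\Phi f_1+\tfrac12\sum_k\ell_k^\top I_k^{-1}\ell_k\;:\;S_i^\top f_i=p_i\text{ for all }i\Big\}. \tag{7}$$
The matrix $\Phi$ is the inverse inertia of whatever supports the root. The expression does not depend on $q_1$.

For $\Phi=0$, (7) agrees with (1). Indeed, let $\mathcal J$ be the stacked link Jacobian and $\mathcal I=\mathrm{diag}(I_k)$. The map $f\mapsto\ell$ is triangular and invertible, and the constraints read $\mathcal J^\top\ell=p$. The minimum of $\frac12\ell^\top\mathcal I^{-1}\ell$ is then $\frac12p^\top(\mathcal J^\top\mathcal I\mathcal J)^{-1}p$.

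Partial minimizations of (7) are computed by *elimination*, as follows. Write $f_i$ as $S_i(S_i^\top S_i)^{-1}p_i$ plus a free vector in $\ker S_i^\top$. The objective is PD in the free variables, so Gaussian elimination has positive pivots and needs no branches. Each term couples at most three joints that meet at one link. If only a bounded number of variables is retained, elimination from the leaves inward therefore costs $O(1)$ per joint.

Let $m$ be the number of movable joints other than the root. A *cut* is a set $\mathcal C$ of joints that contains the root. Deleting these joints divides the links into connected *parts*. The joints of a part $A$ are those with both ends in $A$. Their variables are $q_A,p_A$, and $m_A$ of them are movable.

**T1 (balanced cut).** There is a cut with $|\mathcal C|\le10$ and $m_A\le m/5$ for every part.

Fix such a cut. Let $T_A$ denote $T$ with all momenta except $p_A$ set to zero. All programs below take $\alpha$ as an additional input.

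**T2 (coupling).** There are vectors $w_A(q_A,p_A)$, linear in $p_A$ and of bounded dimension, such that
$$T=\tfrac12p_{\mathcal C}^\top C_0\,p_{\mathcal C}+\sum_Aw_A^\top C_A\,p_{\mathcal C}+\sum_{\{A,B\},\,A\ne B}w_A^\top C_{AB}\,w_B+\sum_AT_A. \tag{8}$$
The matrices $C_0,C_A,C_{AB}$ are functions of $q$ that do not depend on $q_1$. They have bounded size and cost $O(N)$.

**T3 (restriction).** $T_A$ is the kinetic energy of a mechanism on the links of $A$, with zero root momentum. Its parameters $\alpha_A$ are functions of $\alpha$ and $q$ that depend on neither $q_A$ nor $q_1$. They have cost $O(N)$.

**T4 (separated derivatives).** Let $w$ be a component of $w_A$, and fix $a\in\{1,\dots,6\}$. Let $J$ be the set of joints of $A$ with $n_i\ge a$, and put $u_j=\partial w/\partial p_{j,a}$. The ordered pairs of distinct members of $J$ can be partitioned into $O(\log m)$ sets $\mathcal P$ with two properties.

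1. No joint occurs in $\mathcal P$ both as a first entry and as a second entry.
2. The following function of $(q_A,\beta,\gamma)$ has cost $O(N)$:
$$\sum_{(i,j)\in\mathcal P}\gamma_i\,\beta_j\,\frac{\partial u_j}{\partial q_{i,a}}. \tag{9}$$

**T5 (words for a part).** Choose any $m_A$ movable joints that are not joints of $A$. Each component of $w_A$ is a sum of $O(\log m)$ words of degree 1, length at most 2 and cost $O(N)$. These words involve only the joints of $A$ and the chosen joints.

The derivations follow in the same order.

*T1.* Call a non-root joint *heavy* if its remaining subtree, including the joint itself, has more than $m/10$ movable joints. While a heavy joint exists, choose one with no heavy descendant. Add it to $\mathcal C$ and remove its remaining subtree, which becomes a part.

The top link of this part has at most two child joints, and neither is heavy. Hence $m_A\le m/5$. The same argument applies to the part left at the root. Each removal takes more than $m/10$ movable joints, so there are at most nine removals.

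*T2.* Fix the impulses $f_c$ for $c\in\mathcal C$. Each part becomes a free-floating tree that receives external impulses: $f_c$ on link $c$, and $-X_c^\top f_c$ on link $\lambda(c)$ if $c\ne1$. Stack those acting on $A$ into a vector $e_A$, which has bounded dimension.

The minimization over the other impulses now separates by parts. For part $A$ it gives a quadratic form in $(p_A,e_A)$:
$$\mathcal E_A=T_A^0(q_A,p_A)+e_A^\top w_A(q_A,p_A)+\tfrac12e_A^\top\Lambda_A(q_A)\,e_A. \tag{10}$$
This defines $w_A$. Elimination with $p_A=0$ computes $\Lambda_A$ at cost $O(N)$.

It remains to minimize $\frac12f_1^\top\Phi f_1+\sum_A\mathcal E_A$ over the $f_c$, subject to $S_c^\top f_c=p_c$. This problem has bounded size. Its quadratic part is PD, since it is a partial minimum of a PD form. The result is $\sum_AT_A^0$ plus a quadratic form in the $w_A$ and $p_{\mathcal C}$. The coefficients of that form are obtained at constant cost from $\Phi$, the $\Lambda_A$, and the $X_c$ with $c\ne1$.

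The terms that contain only $p_A$ add up to $T_A$. The other terms are the first three groups in (8).

*T3.* Set all momenta other than $p_A$ to zero. Let $c$ be the cut joint at the top of $A$.

The terms of (7) outside the subtree of $c$ interact with $A$ only through $f_c$. Minimizing them gives $\frac12f_c^\top\Phi_Af_c$ with $\Phi_A$ PSD. If $c=1$, take $\Phi_A=\Phi$.

For a link $k\in A$, let $g$ be the total impulse on $k$ from joint $k$ and from its child joints in $A$. Minimize the term of link $k$, together with the subtrees cut off below $k$, over the impulses of those subtrees and their cut joints. The result is a quadratic form in $g$. It vanishes only if all the link momenta involved vanish, which forces $g=0$. So it equals $\frac12g^\top\tilde I_k^{-1}g$ with $\tilde I_k$ PD.

What remains is (7) for $A$, with parameters $\alpha_A=(\Phi_A,(\tilde I_k)_{k\in A})$. Neither minimization contains $q_A$ or $q_1$. Elimination performs them at total cost $O(N)$.

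*T4.* By (10), $u_j=\partial\mathcal E_A/\partial p_{j,a}$, evaluated at $p_A=0$ with $e_A$ equal to the unit vector that selects $w$. We first compute all $u_j$ by a program in which dependence follows the paths of the tree.

Let $j$ be a joint of $A$ and $k$ one of its two end links. Delete $j$ and keep the side of $A$ that contains $k$. On this side, set the joint momenta to zero, keep the unit impulse if it acts there, and apply an extra impulse $g$ to link $k$. The minimal energy is a quadratic polynomial in $g$. Call its coefficients the *message* $\mu_{k\to j}$.

Link $k$ has at most two other joints $i$ in $A$. Let $k'$ be the far end of such a joint. Eliminating their impulses computes $\mu_{k\to j}$ at constant cost from the $q_i$ and the messages $\mu_{k'\to i}$. Eliminating $f_j$ computes $u_j$ at constant cost from $q_j$ and the two messages into $j$.

The whole program has cost $O(N)$. For $i\ne j$, every chain of dependence from $q_i$ to $u_j$ passes through exactly the messages along the tree path from $i$ to $j$.

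Next, apply T1 repeatedly, starting with $A$ at level 0. Each level consists of disjoint connected parts, and after $O(\log m)$ levels no part contains a movable joint. Within each part of a level, color the movable joints according to its next cut. Use one color for each subpart and one for each new cut joint. At most 19 colors are needed.

For a level and an ordered pair of different colors, let $\mathcal P$ consist of the pairs $(i,j)\in J^2$ that lie in a common part of that level and have those colors. Two distinct joints share a part and differ in color at exactly one level. So these sets form a partition, and they have property 1.

To evaluate (9), differentiate the message program in forward mode. Perturb $q_{i,a}$ by $\gamma_i$ at the joints of $J$ with the first color. Set to zero the perturbation of every message into a joint that belongs to no part of this level. This removes all chains between different parts and keeps all chains within a part. Finally, sum $\beta_j$ times the perturbation of $u_j$ over the joints of $J$ with the second color. The result is (9), at cost $O(N)$.

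*T5.* Write $w=\sum_{a=1}^6\sum_iu_i\,p_{i,a}$, with $J$ and the $u_i$ defined for each $a$ as in T4. Apply K5 for each $a$, using the chosen joints as partners. This is allowed because the $u_i$ depend on no configuration other than $q_A$.

The terms $\delta_{G_b}\delta_{F_b}K$ in (5) are words of length 2 and degree 1. They have cost $O(N)$ by the message program.

The remainder $R_b$ need not be a shear, because a partner can appear through both its configuration and its momentum. Split it using T4:
$$R_b=\sum_{\mathcal P}R_{b,\mathcal P},\qquad R_{b,\mathcal P}=\tfrac12\sum_{(i,j)\in\mathcal P}\pi_i^2\,x_{j,b}\,\frac{\partial u_j}{\partial q_{i,a}}.$$
By property 1, $R_{b,\mathcal P}$ is a shear whose driven joints are the partners of the first entries. By property 2, it has cost $O(N)$. Thus $\delta_{F_b}R_{b,\mathcal P}$ is a word of length 1, degree 1 and cost $O(N)$. ∎

## VI. Splitting the Kinetic Energy of a Tree

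If $m=0$, then $T$ is a quadratic form in $p_1$ whose coefficients do not depend on $q$. Each term of (6) is then already a shear.

Assume $m\ge1$. The four groups in (8) are treated in turn. Parts with $m_A=0$ have $w_A=0$ and $T_A=0$, and are ignored. Clocks and partners are always taken among the $m$ movable non-root joints of the current mechanism.

### A. Both Momenta at Cut Joints

Apply (6) and K4(i) to $\frac12p_{\mathcal C}^\top C_0p_{\mathcal C}$. This gives $O(1)$ words of length 2, degree 2 and cost $O(N)$.

### B. One Momentum in a Part and One at a Cut Joint

There are $O(1)$ terms $f(q)\,w\,p_{c,a}$, where $w$ is a component of $w_A$ and $f$ is an entry of $C_A$.

Since $1\le m_A\le m/5$, we have $2m_A+2\le m$. So $m_A$ partners and one further joint can be chosen, all different from $c$ and from the joints of $A$.

Expand $w$ by T5. Multiply each word by the shear $p_{c,a}$, using K1. Then multiply by $f$, using K4(ii) with the clock on the further joint. This gives $O(\log m)$ words of length at most 4, degree 2 and cost $O(N)$.

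### C. Momenta in Two Different Parts

There are $O(1)$ terms $f(q)\,w\,\tilde w$, where $w$ and $\tilde w$ are components of $w_A$ and $w_B$.

Since $2(m_A+m_B)\le4m/5<m$, disjoint sets of partners for $A$ and $B$ can be chosen outside both parts, with at least one movable joint left over.

Expand $w$ and $\tilde w$ by T5. The two expansions involve disjoint sets of joints, so K1 applies to each product. Multiply by $f$, using K4(ii) with the clock on the leftover joint. Note that K4 allows $f$ to depend on every joint, including the partners and the clock. This gives $O(\log^2m)$ words of length at most 6, degree 2 and cost $O(N)$.

By K2, Cases A–C together produce $O(\log^2m)$ elements, each of cost $O(N)$. None depends on $q_1$.

### D. Both Momenta in the Same Part

By T3, $T_A$ is the kinetic energy of a smaller mechanism. Split it recursively, omitting its root momentum from $p_{\mathcal C}$. The resulting shears and kick potentials depend only on $q_A$, $p_A$ and $\alpha_A$.

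Now substitute the function $\alpha_A(q,\alpha)$. This adds dependence only on configurations of joints that these shears do not drive. So elements remain elements, and they do not depend on $q_1$.

Each recursive call divides $m$ by at least 5. Calls with $5^s\le m<5^{s+1}$ therefore concern disjoint sets of joints, and there are at most $N/5^s$ of them. The total number of elements is
$$L=O\Big(\sum_{s\ge0}\frac N{5^s}(s+1)^2\Big)=O(N).$$
This proves the first assertion of Theorem 2.

## VII. Efficient Implementation

An element from a small part can depend, through $\alpha_A$, on almost every joint of the robot. Its flow changes the momenta of all those joints, so applying the flows separately could take quadratic time. These changes can instead be accumulated and applied once, without any approximation.

Regard $\alpha$ as extra configuration coordinates that are never driven, with conjugate momentum $\eta$. The flow of an element $E$ leaves $\alpha$ fixed and satisfies $\dot\eta=-\nabla_\alpha E$. Equation (2), with the two kicks, also computes this change of $\eta$.

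Let $E$ be an element from the recursive call for $A$. Let $\zeta$ collect $\alpha$ and all configurations other than $q_A$, and let $p_\zeta$ be the conjugate momenta. Hamilton's equations for $E(q_A,p_A,\alpha_A(\zeta))$ give
$$\dot\zeta=0,\qquad \dot p_\zeta=-\Big(\frac{\partial\alpha_A}{\partial\zeta}\Big)^{\!\top}\nabla_{\alpha_A}E=\Big(\frac{\partial\alpha_A}{\partial\zeta}\Big)^{\!\top}\dot\eta_A. \tag{11}$$
No element of this call changes $\zeta$ or depends on $p_\zeta$. The Jacobian in (11) is therefore constant throughout the call. The total change of $p_\zeta$ is one vector–Jacobian product with the total change of $\eta_A$.

**Algorithm 1: SWEEP**

*Input:* a mechanism with parameters $\alpha$, a time $t$, and $(q,p)$. The cuts, partners and clocks depend only on the tree and its joint types, and are fixed in advance.

1. Set $\eta=0$.
2. For each element of Cases A–C, or each shear of (6) if $m=0$, apply its time-$t$ flow to $(q,p,\eta)$.
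3. For each part $A$ with $m_A\ge1$:
   - (a) Compute $\alpha_A$ from the current $\zeta$.
   - (b) Call SWEEP on $A$ with parameters $\alpha_A$. This updates $(q_A,p_A)$ and returns $\eta_A$.
   - (c) Add $(\partial\alpha_A/\partial\zeta)^\top\eta_A$ to $p_\zeta$, which includes $\eta$.
4. Return $(q,p)$ and $\eta$.

By (11) and induction on the depth, SWEEP computes exactly $\chi_t$. Reversing the order of the elements and of the recursive calls, at every level, computes $\chi_t^*$.

Consider a call on a mechanism with $N'$ links. By P1 and Section VI, step 2 costs $O(N'\log^2N)$. There are at most ten parts, so steps 3(a) and 3(c) cost $O(N')$ by T3 and P1.

The calls at one depth use disjoint sets of links, and the depth is $O(\log N)$. The total cost is $O(N\log^3N)$. This completes the proof of Theorem 2. ∎

## VIII. Integrators of Arbitrary Order

This section proves Theorem 3. The potential $V$ is a shear with no driven joints, and its flow costs $O(N)$ by P1. Append it to the elements of Theorem 2. Let $\Theta_h$ be the method of order $r$ given by P2, and set
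$$\Psi_h=\big(\rho\circ\Theta_{h/2}^{-1}\circ\rho\big)\circ\Theta_{h/2}. \tag{12}$$

(a) Since $\chi_t^{-1}=\chi_{-t}^*$, the map (12) uses a number of sweeps that depends only on $r$. Since $\rho$ reverses the symplectic form,
$$\rho\circ\varphi_{-t}^E\circ\rho=\varphi_t^{E\circ\rho}.$$
So $\Psi_h$ is a composition of complete Hamiltonian flows, and hence a symplectic diffeomorphism.

(b) We have $H\circ\rho=H$. Both factors in (12) therefore approximate $\varphi^H_{h/2}$ to order $r$.

(c) Direct substitution gives
$$\rho\circ\Psi_h\circ\rho=\Theta_{h/2}^{-1}\circ\rho\circ\Theta_{h/2}\circ\rho=\Psi_h^{-1}.$$

(d) A left translation changes $q_1$ and leaves $p$ and the other configurations fixed. Each $E_l$ and each $E_l\circ\rho$ is invariant under it, because none depends on $q_1$. If $V$ is also invariant, Noether's theorem shows that every flow in (12) conserves the associated momentum.

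(e) All the Hamiltonians in (12) have programs, so they are real analytic. For revolute joints, the set $\{H\le H_0+2\}$ is compact. Apply P3 on this set. For small $h$, the first iterate with $H>H_0+1$ would still lie in the set, and would contradict the energy bound of P3. So no such iterate occurs while $kh\le e^{\gamma/h}$, and the bound holds throughout. ∎

The derivatives needed in trajectory optimization follow from P1, with no implicit differentiation. For fixed $r$, the Jacobian of $\Psi_h$, and the Hessian of any linear combination of its outputs, each cost $O(N^2\log^3N)$.

## IX. An Obstruction for KKT Dynamics

This section proves Theorem 4. Take a planar crank of unit length with angle $\theta$. Pin two rods of lengths $1<a_1<a_2$ to its tip, with absolute angles $\phi_1$ and $\phi_2$. Let the free end of each rod slide on the horizontal line through the crank pivot:
$$\sin\theta+a_k\sin\phi_k=0,\qquad k=1,2. \tag{13}$$
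On this set $\cos\phi_k\ne0$. So the contact Jacobian has full rank, and $\theta$ is a local coordinate.

Put $z=e^{\mathrm i\theta}$ and $y=4a_1a_2z^2\cos\phi_1\cos\phi_2$. Equation (13) gives $a_k^2\cos^2\phi_k=a_k^2+(z-z^{-1})^2/4$. Hence
$$y^2=\prod_{k=1}^2\big(z^4+(4a_k^2-2)z^2+1\big). \tag{14}$$
The right side has eight distinct roots. So (14) defines a smooth affine curve whose smooth completion $\mathcal X$ has genus 3.

Fix an admissible initial state with $\dot\theta\ne0$. Suppose an explicit integrator satisfies (13) for all $h$ in an interval $(0,h_0)$.

Every intermediate value of its program, as a function of $h$, extends holomorphically to the complement of a closed countable subset of $\mathbb C$. This follows by induction on the program. Such a complement is connected, and only a division can enlarge the excluded set. The denominator is not identically zero, so its zeros are discrete in the previous domain. Adding them leaves the excluded set closed and countable.

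By the identity theorem, $h\mapsto(z,y)$ satisfies (14) on the whole domain. It is therefore a holomorphic map into $\mathcal X$. Extend it to the largest possible open subset of $\mathbb C$.

The complement of that subset is closed and countable. By P4 it has no isolated points, so by Baire's theorem it is empty. By P4 again, the map is constant.

Consistency requires $z(h)=z(0)\,(1+\mathrm i h\dot\theta)+o(h)$, where $z(0)$ is the initial value. This is not constant, which is a contradiction. ∎

The obstruction depends on the allowed operations. If square roots are admitted, this particular linkage can be parametrized by $\theta$.

## X. Summary

The kinetic energy of every open kinematic tree with PD link inertias splits exactly into $O(N)$ Hamiltonians with closed-form flows. One pass through these flows takes $O(N\log^3N)$ operations. With a potential of linear cost, this yields explicit, symplectic, reversible and momentum-preserving integrators of every fixed even order. A general mass matrix has a splitting with $O(n^2)$ elements, which is optimal in the worst case for one-DoF joints. With the same operations, the result does not extend to all closed chains.

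These are existence and complexity results in exact arithmetic. The constants are large, since a single word can expand into 128 elements, and the error constants depend on the robot. No speed advantage over iterative solvers at practical sizes is claimed.
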